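\documentclass[journal, onecolumn, 12pt, draftcls]{IEEEtran}

\usepackage{cite}
\usepackage{enumerate}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\erfc}{erfc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IND}{\mathcal{I}}
\newcommand{\LN}{L^{\natural}}
\newcommand{\MN}{M^{\natural}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\act}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\uv}{\mathbf{u}}
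\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\piv}{\boldsymbol{\pi}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}

\begin{document}

\title{Optimal Transmission Control in Network-coded Relays with Markov Fading: A Dichotomy Between Two and Three Coupled Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper asks which network coding schemes share the threshold structure of the two-way relay. A relay buffers $n$ Bernoulli flows and serves them over independent finite-state Markov channels. It minimizes a discounted sum of holding, overflow, error and transmission costs, where the transmission cost is any nondecreasing function of the set of flows served. Under two explicit conditions on the unit costs, we prove that queue thresholds are optimal for all channels and buffer sizes if and only if each flow interacts with at most one other flow in the transmission cost. If some flow interacts with two others, then every Boolean function on a finite window of their three queue lengths is its optimal decision rule in some channel state, for suitable channels, buffer size and window position. The value function on such a window can approximate any prescribed function, up to scale and an affine term. The costs, arrival rates and discount factor are fixed before the channels are chosen. For a three-flow XOR relay with i.i.d.\ Rayleigh fading, we also give a regime of low SNR, light traffic and weak discounting in which the optimal decision in one channel state follows the parity of the backlog.
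\end{abstract}

\begin{IEEEkeywords}
discounted Markov decision process, dynamic programming, finite-state Markov channel, $\LN$-convexity, monotonic optimal policy, network coding.
\end{IEEEkeywords}

\section{Introduction}

Network coding lets a relay serve several flows with one broadcast \cite{Katti2006}. To obtain the saving, the symbols must be in the buffers at the same time and their downlinks must be good at the same time. The relay therefore has to decide when to wait. For two opposite flows without fading, Hsu et al.\ \cite{Hsu2015} proved that this decision is governed by queue-length thresholds. Ding, Sadeghi and Kennedy \cite{Ding2013} treated the network-coded two-way relay channel (NC-TWRC) with finite-state Markov chain (FSMC) downlinks and a cost for symbol errors. Using $\LN$-convexity, they found that the decision to serve a queue is nondecreasing in its occupancy when overflow is expensive enough. Their result places no condition on the channel transition probabilities, and it reduces the search for a policy to a search for thresholds.

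The Markov decision process (MDP) of \cite{Ding2013} makes sense for any number of flows and any coding scheme, since the scheme enters only through the cost of serving a set of flows together. A relay whose neighbors overhear each other, for example, can XOR three or more symbols \cite{Katti2006}. Which schemes keep the threshold structure for every channel? For the other schemes, what structure remains?

Earlier work suggests that the step from two to three is delicate. Hajek \cite{Hajek1984} obtained switching curves for two interacting stations and found nonconvex value functions in slightly more general networks. Koole \cite{Koole2012} discussed the difficulty of propagating convexity in higher dimensions. The preservation theorems of Chen, Hu and He \cite{Chen2013} concern two-dimensional parameters. The closest result in spirit is due to Danilov and Koshevoy \cite[Theorem 3]{Danilov2004}: a unimodular system whose flats are closed under intersection is a direct sum of systems of rank one and two. These results explain why the usual inductions stop. They do not rule out an induction on a different family of inequalities, and such a family was recently found for a queue with one fast and two identical slow servers \cite{Wang2026}. We show that, for the relay with general FSMC downlinks, the threshold structure itself is lost.

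The main results are as follows. The conditions on the unit costs are \eqref{eq:overflow} and \eqref{eq:tradeoff} below.
\begin{itemize}
\item Under both conditions, a nondecreasing transmission cost admits optimal thresholds for all independent FSMCs and all buffer sizes if and only if it couples the flows in disjoint pairs (Corollary~\ref{cor:dichotomy}). Sufficiency is a modest extension of \cite{Ding2013} by known tools. Necessity is new.
\item Suppose that \eqref{eq:tradeoff} holds and that flow $1$ interacts with flows $2,\dotsc,k$, where $k\geq3$. By choosing only the channels and the buffer size, we can make the optimal decision for flow $1$, in one channel state, equal any Boolean function of these $k$ queue lengths on a translate of a given finite window. Up to scale and an affine term, the value function can approximate any function there (Theorem~\ref{theo:universal}).
\item For a relay that can XOR any set of $n\geq3$ flows, thresholds already fail for three-state i.i.d.\ Rayleigh channels with BPSK. For each $2\leq r<n$, there is a regime of low SNR, light traffic and weak discounting in which the use of a single very good channel at balanced backlogs is decided by the total backlog modulo $r$ (Theorem~\ref{theo:parity}).
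\end{itemize}
The second result resembles the indeterminacy theorem of Boldrin and Montrucchio \cite{Boldrin1986}, which makes a given smooth map optimal by designing a concave return function and taking a small discount factor. Here the discount factor is given, the holding cost is linear, and a channel affects the cost only through a term that is linear in its own flow's action.

Section~\ref{sec:sys} describes the system and Section~\ref{sec:MDP} formulates the MDP. Section~\ref{sec:struct} presents the results. The longer proofs are in the appendices.

\section{System}
\label{sec:sys}

\subsection{A relay with $n$ flows}

The relay keeps one queue for each flow $i\in\{1,\dotsc,n\}$. In each decision epoch it selects a set of nonempty queues and sends one symbol from each. We write the selection as $\act\in\{0,1\}^n$ and its transmission cost as $c(\act)$. Two examples, with $\tau>0$ the cost of one broadcast, are the following.
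\begin{itemize}
\item \emph{Full XOR.} Any set of symbols can be combined, so $c(\act)=\tau\IND_{\{\act\neq\Zero\}}$, where $\IND$ is the indicator function. The case $n=2$ is the NC-TWRC of \cite{Ding2013}.
\item \emph{Pairwise XOR.} A graph specifies which pairs of flows can be combined. Then $c(\act)/\tau$ is the number of selected flows minus the size of a maximum matching among them.
\end{itemize}
We denote the unit vectors by $\ev_i$ and the all-one vector by $\One$. For a nonnegative vector $\bv$, we write $|\bv|=\sum_ib_i$.

\subsection{Assumptions}

Assumptions A1--A3 are those of \cite{Ding2013} for $n$ flows, except that each channel is indexed by the flow it carries.
\begin{enumerate}[{A}1]
\item (arrivals) In each epoch, queue $i$ receives $f_i\sim\text{Bernoulli}(p_i)$ symbols, where $0<p_i<1$. Arrivals are independent across queues and epochs.
\item (buffers) Queue $i$ stores at most $L_i\geq1$ symbols. If $L_i+1$ symbols remain after a decision, one is dropped.
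\item (channels) The state $g_i$ of channel $i$ is a finite Markov chain, observed before each decision. The channels are independent of each other and of the arrivals. Each state has a symbol error probability $P_e(g_i)\in(0,1/2]$. Different channels may have different states and statistics.
\item (coding scheme) The function $c\colon\{0,1\}^n\to\R_+$ is nondecreasing and $c(\Zero)=0$. Its largest increment is denoted by $\kappa=\max\{c(\act+\ev_i)-c(\act)\colon a_i=0,\ 1\leq i\leq n\}$.
\end{enumerate}

\section{Markov Decision Process Formulation}
\label{sec:MDP}

\subsection{State, Action and Transitions}

The state is $(\bv,\gv)$, where $b_i\in\{0,\dotsc,L_i+1\}$ is the occupancy of queue $i$. An action is a vector $\act\in\{0,1\}^n$ with $\act\leq\bv$. (Serving an empty queue is allowed in \cite{Ding2013}, but it is never optimal under A3 and A4.) The next occupancy is
\begin{equation}
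b_i'=\min\{b_i-a_i,L_i\}+f_i .
\end{equation}

\subsection{Immediate Cost}

Let $\lambda,\xi_o,\eta>0$ be the unit holding, overflow and error costs, and let $h_i(y)=\lambda\min\{y,L_i\}+\xi_o\IND_{\{y=L_i+1\}}$. The immediate cost is
\begin{equation}
C(\bv,\gv,\act)=\sum_{i=1}^nh_i(b_i-a_i)+c(\act)+\eta\sum_{i=1}^na_iP_e(g_i).
\end{equation}

\subsection{Objective and Dynamic Programming}

The relay minimizes the expected total cost with discount factor $\beta\in(0,1)$. The optimal value $V^*$ is the limit of dynamic programming (DP) started from zero, and it is the unique solution of
\begin{equation}
V^*(\bv,\gv)=\min_{\act}Q^*(\bv,\gv,\act),\qquad
Q^*(\bv,\gv,\act)=C(\bv,\gv,\act)+\beta\,\E\big[V^*(\bv',\gv')\big].
\end{equation}
A stationary policy $\act^*(\bv,\gv)$ is optimal exactly when it attains these minima \cite{Puterman1994}. We use two conditions on the parameters:
\begin{gather}
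\xi_o>\kappa+\eta/2, \label{eq:overflow}\\
\kappa<\Lambda<\eta/2,\qquad\text{where }\Lambda=\lambda/(1-\beta). \label{eq:tradeoff}
\end{gather}
Condition \eqref{eq:overflow} says that dropping a symbol costs more than sending it. In \eqref{eq:tradeoff}, $\Lambda$ is the cost of holding a symbol forever. This exceeds the cost of sending it over a perfect channel and is below the error cost of a useless one. Both conditions hold for full XOR with $\lambda=0.05$, $\beta=0.97$, $\tau=1$ and $\eta=\xi_o=4$.

\section{Structured and Unstructured Optimal Policies}
\label{sec:struct}

We begin with two definitions and the facts that we need from discrete convex analysis.

\begin{definition}[Threshold policy]
A stationary policy is a threshold policy if, for every $i$, its component $a_i(\bv,\gv)$ is nondecreasing in $b_i$. The threshold may depend on all other queue and channel states.
\end{definition}

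\begin{definition}[Interaction]
Flows $i\neq j$ interact if
$c(\act+\ev_i+\ev_j)+c(\act)\neq c(\act+\ev_i)+c(\act+\ev_j)$
for some $\act$ with $a_i=a_j=0$.
\end{definition}

\begin{lemma} \label{lemma:known}
Consider functions $\Z^2\to\R\cup\{+\infty\}$ that are finite on a nonempty bounded set.
\begin{enumerate}[(a)]
\item $F$ is $\LN$-convex if and only if $F(\x)+F(\y)\geq F(\lceil\frac{\x+\y}{2}\rceil)+F(\lfloor\frac{\x+\y}{2}\rfloor)$ for all $\x,\y$ \cite[Theorem 7.7]{Murota2003}.
\item If $F$ and $G$ are $\LN$-convex, so is $\x\mapsto\min_{\y}\{F(\y)+G(\x-\y)\}$.
\end{enumerate}
\end{lemma}

Part (b) is special to two variables. There, reversing one coordinate turns $\LN$-convexity into multimodularity \cite{Murota2005}, which coincides with $\MN$-convexity \cite[Remark 3.1]{Moriguchi2023}. Infimal convolution preserves $\MN$-convexity \cite[Theorem 6.15]{Murota2003}. See also \cite{Chen2013}.

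\subsection{Flows Coupled in Pairs}

\begin{theorem} \label{theo:pairs}
If every flow interacts with at most one other flow and \eqref{eq:overflow} holds, then choosing the lexicographically smallest optimal action in each state gives a threshold policy.
\end{theorem}
The proof is in Appendix~\ref{app:pairs}. \hfill\IEEEQED

\subsection{Three or More Coupled Flows}

For $\x\in\Z^n$, write $\hat\x=(x_1,\dotsc,x_k)$.

\begin{theorem} \label{theo:universal}
Let flow $1$ interact with each of the flows $2,\dotsc,k$, where $k\geq3$. Fix the arrival rates and any $\lambda,\xi_o,\eta,\beta$ that satisfy \eqref{eq:tradeoff}. Let $m\geq1$.
\begin{enumerate}[(a)]
\item For every $\varphi\colon\{0,\dotsc,m\}^k\to\{0,1\}$, there are channels satisfying A3, a common buffer size, a channel state $\gv^0$ and an integer $z$ such that the unique optimal action at $(z\One+\x,\gv^0)$ is
\begin{equation}
\act^*(z\One+\x,\gv^0)=\varphi(\hat\x)\,\ev_1,\qquad\forall\x\in\{0,\dotsc,m\}^n.
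\end{equation}
\item For every $F\colon\{0,\dotsc,m\}^k\to\R$ and $\delta>0$, the same objects can be chosen, together with $\epsilon>0$ and an affine function $\ell$, such that
\begin{equation}
\big|V^*(z\One+\x,\gv^0)-\ell(\x)-\epsilon F(\hat\x)\big|\leq\epsilon\delta,\qquad\forall\x\in\{0,\dotsc,m\}^n.
\end{equation}
\end{enumerate}
In both parts, all channel transition probabilities can be taken positive, and the states of each channel can be given distinct error probabilities. Every displayed state is then reached with positive probability from empty queues under every optimal policy.
\end{theorem}

We prove the theorem in Section~\ref{sec:programs}. It has the following consequence.

\begin{corollary} \label{cor:dichotomy}
Fix $c$, the arrival rates, and parameters that satisfy \eqref{eq:overflow} and \eqref{eq:tradeoff}. An optimal threshold policy exists for all channels and buffer sizes if and only if every flow interacts with at most one other flow.

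Moreover, in the setting of Theorem~\ref{theo:universal}, let $\mu\neq0$ be any finitely supported function on $\Z^k\times\{0\}^{n-k}$ with $\sum_\x\mu(\x)\ell(\x)=0$ for all affine $\ell$. Then the inequality $\sum_\x\mu(\x)V^*(\bv+\x,\gv)\geq0$ fails for some channels, buffer size and state.
\end{corollary}
\begin{IEEEproof}
The equivalence follows from Theorem~\ref{theo:pairs} and from Theorem~\ref{theo:universal}(a) with $\varphi(\Zero)=1$ and $\varphi(\ev_1)=0$. For the last claim, translate the support of $\mu$ into a window and apply Theorem~\ref{theo:universal}(b) with $F=-\mu$ and $\delta<\sum\mu^2/\sum|\mu|$.
\end{IEEEproof}

Thus full XOR has the threshold structure for all channels exactly when $n\leq2$. Pairwise XOR has it exactly when no flow has two possible coding partners. The second claim excludes convexity in one queue, submodularity, supermodularity, $\LN$-convexity and multimodularity, along with every other nontrivial homogeneous linear inequality among second differences in the first $k$ queues.

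\subsection{Channel Programs}
\label{sec:programs}

The idea is to make the channels apply a chosen sequence of operations to the value function. Throughout this subsection, the hypotheses of Theorem~\ref{theo:universal} are in force.

We first take the buffers to be infinite. Define the \emph{reward} of flow $i$ as $\pi_i(g_i)=\Lambda-\eta P_e(g_i)$. Charge each symbol $\Lambda$ when it enters and refund $\Lambda$ when it leaves, as in potential-based reward shaping \cite{Ng1999}. This reproduces the discounted holding cost on every sample path. Hence $V^*(\bv,\gv)=\Lambda|\bv|+\text{const}+U(\bv,\gv)$, where
\begin{equation} \label{eq:shaped}
U(\bv,\gv)=\min_{\act\leq\bv}\big\{c(\act)-\piv(\gv)\cdot\act+W(\bv-\act,\gv)\big\},\quad
W(\y,\gv)=\beta\,\E\big[U(\y+\fv,\gv')\,\big|\,\gv\big].
\end{equation}
The functions $U$ and $W$ are bounded uniformly over all channels. A channel state can be given any reward in $I=(\Lambda-\eta/2,\Lambda)$, and $I\supset[0,\kappa]$ by \eqref{eq:tradeoff}. Fix $\pi^-,\pi^+\in I$ with $\pi^-<0$ and $\pi^+>\kappa$.

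The next lemma shows that channel $1$ alone can offer or withhold certain two-way choices.

\begin{lemma} \label{lemma:ties}
There are signs $\sigma_j\in\{\pm1\}$, $2\leq j\leq k$, with the following property. Put
\[
\dv_j=\ev_1+\sigma_j\ev_j,\qquad\Dc_1=\{\ev_1,\dv_2,\dotsc,\dv_k\},\qquad\Dc=\Dc_1\cup\{\ev_2,\dotsc,\ev_k\}.
\]
For each $\dv\in\Dc$, there are an action $\act^{\dv}$ and rewards $\pi_2,\dotsc,\pi_n\in I$ such that, by varying only $\pi_1\in I$, the set of minimizers of $c(\act)-\piv\cdot\act$ over $\{0,1\}^n$ can be made equal to
\begin{enumerate}[(a)]
\item $\{\act^{\dv},\act^{\dv}+\dv\}$;
\item either of $\{\act^{\dv}\}$ and $\{\act^{\dv}+\dv\}$, if $\dv\in\Dc_1$;
\item a singleton $\{\act^{\dv}+\wv_j\}$ with $\wv_j\in\{\ev_1,\ev_1+\ev_j\}$, if $\dv=\ev_j$ with $j\geq2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
All increments of $c$ lie in $[0,\kappa]$. So the reward $\pi^-$ forces a coordinate to be $0$, and $\pi^+$ forces it to be $1$. For $\dv=\ev_1$, force all other coordinates to $0$ and use $\pi_1\in\{c(\ev_1),\pi^-,\pi^+\}$.

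For $j\geq2$, force the coordinates other than $1$ and $j$ to values at which these two flows interact. On this face, $c=\text{const}+s_1a_1+s_ja_j+\mu a_1a_j$ with $\mu\neq0$. The rewards $\pi_1=s_1+\mu/2$ and $\pi_j=s_j+\mu/2$ are averages of increments, so they lie in $I$. They turn the objective into $\text{const}+\mu(a_1-\frac12)(a_j-\frac12)$. Its minimizers form a diagonal in direction $\dv_j$, where $\sigma_j$ is the sign of $-\mu$. Changing $\pi_1$ to $\pi^-$ or $\pi^+$ selects one end.

For $\dv=\ev_j$, take $\pi_j=s_j$ on the same face. With $\pi_1=\pi^-$, we have $a_1=0$ and the two values of $a_j$ tie. With $\pi_1=\pi^+$, we have $a_1=1$ and the tie is broken because $\mu\neq0$.
\end{IEEEproof}

We regard the vectors in $\Dc$ and the $\wv_j$ as elements of $\Z^k$. For $F\colon\Z^k\to\R$, let
\begin{equation}
(\Nc F)(\x)=\E\,F(\x+\hat\fv),\qquad(\Sc_{\dv,\theta}F)(\x)=\min\{F(\x),\ \theta+F(\x-\dv)\}.
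\end{equation}
The operator $\Nc$ describes one epoch of arrivals, and $\Sc_{\dv,\theta}$ describes an optional move at price $\theta\in\R$. In line with Lemma~\ref{lemma:ties}, the \emph{modes} of a direction $\dv$ are the operators $\Sc_{\dv,\theta}$ and the forced shifts $F\mapsto F(\cdot-\wv)$. Here $\wv\in\{\Zero,\dv\}$ if $\dv\in\Dc_1$, and $\wv=\wv_j$ if $\dv=\ev_j$ with $j\geq2$.

\begin{definition}[Program] \label{def:program}
A program of length $T\geq1$ consists of directions $\dv^{(1)},\dotsc,\dv^{(T)}\in\Dc$ and a finite rooted tree with all leaves at depth $T$. Each nonleaf node $v$ has a probability distribution $P(\cdot|v)$ on its children. Each node $v$ at depth $t\geq1$ carries a mode $O_v$ of $\dv^{(t)}$. If $\dv^{(t)}\notin\Dc_1$, all optional moves at depth $t$ must have the same price. The value of the program is $G_{\rm root}$, where
\begin{equation} \label{eq:tree}
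G_v=\Phi\ \text{ at the leaves},\qquad G_v=\Nc\sum_uP(u|v)\,O_uG_u\ \text{ elsewhere},
\end{equation}
and $\Phi(\x)=\sum_{i=1}^kx_i^2$.
\end{definition}

The restriction on prices lets channel $1$ carry all the branching while the other channels follow a clock. This keeps the channels independent.

\begin{proposition} \label{prop:dense}
On any finite subset of $\Z^k$, every real function can be approximated arbitrarily well by functions $\gamma G+\ell$, where $\gamma>0$, $G$ is the value of a program and $\ell$ is affine.
\end{proposition}
The proof is in Appendix~\ref{app:dense}. \hfill\IEEEQED

\begin{proposition} \label{prop:realize}
Let the buffers be infinite, and let $F\colon\Z^k\to\R$ and $\delta>0$. There are an integer $z\geq1$ and a linear function $\ell$ such that, for every sufficiently small $\epsilon>0$, some channels satisfying A3 have a state $\gv^0$ with
\begin{equation} \label{eq:realize}
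\big|W(z\One+\x,\gv^0)-\mathrm{const}-\epsilon\big(F(\hat\x)+\ell(\hat\x)\big)\big|\leq\epsilon\delta,\qquad\forall\x\in\{-1,\dotsc,m\}^n.
\end{equation}
No channel $i$ ever returns to $g_i^0$, and each channel has an absorbing idle state with reward $\pi^-$.
\end{proposition}
The proof is in Appendix~\ref{app:realize}. \hfill\IEEEQED

\begin{IEEEproof}[Proof of Theorem~\ref{theo:universal}]
We start with infinite buffers. In Proposition~\ref{prop:realize}, the rewards in $\gv^0$ do not affect $W(\cdot,\gv^0)$, so we may choose them freely. Give flows $2,\dotsc,n$ the reward $\pi^-$. Since $W(\cdot,\gv^0)$ varies by $O(\epsilon)$ on the set in \eqref{eq:realize}, serving any of these flows is strictly suboptimal on the window when $\epsilon$ is small.

For (a), choose $F$ with $F(\hat\x)-F(\hat\x-\ev_1)=2\varphi(\hat\x)-1$ on $\{0,\dotsc,m\}^k$. Apply the proposition with $\delta=1/4$ and set $\pi_1=c(\ev_1)-\epsilon\ell(\ev_1)$. At $\bv=z\One+\x$, \eqref{eq:shaped} gives
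\[
\big|Q^*(\bv,\gv^0,\Zero)-Q^*(\bv,\gv^0,\ev_1)-\epsilon(2\varphi(\hat\x)-1)\big|\leq\epsilon/2 .
\]
So $\varphi(\hat\x)\ev_1$ is the unique optimal action. For (b), extend $F$ arbitrarily, apply the proposition with $\delta/2$ and set $\pi_1=\pi^-$. Then $U=W$ on the window, which gives the bound with $\delta/2$.

Now fix $\epsilon$ and let the common buffer size $L$ be finite. From occupancies at most $z+m$, the finite and infinite systems coincide for $L-z-m$ epochs. In both, the cost in epoch $t$ is $O(1+t)$ uniformly in $L$. Hence the values $Q^*$ at these occupancies converge to their infinite-buffer values as $L\to\infty$. For fixed $L$, $Q^*$ is continuous in the transition and error probabilities. Both conclusions therefore survive taking $L$ large and then perturbing the channels so that the transition probabilities are positive and the error probabilities are distinct.

Finally, before these changes, $\Zero$ is the unique optimal action when all channels are idle, by a margin of at least $|\pi^-|$. We can keep it so at all occupancies up to $z+m$. With positive probability, the channels stay idle while arrivals fill the queues to any point of the window, and then jump to $\gv^0$.
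\end{IEEEproof}

\subsection{Rayleigh Fading}

The channels in Theorem~\ref{theo:universal} have many states and are designed for the purpose. For full XOR, an unbounded number of switches also occurs with a standard channel model.

Let each SNR be exponential with mean $\overline\gamma$, independently across channels and epochs. Quantize it into three states with lower boundaries $\Gamma_1=0$, $\Gamma_2=\Gamma$ and $\Gamma_3=(r+1)\Gamma$. As in \cite{Ding2013}, use the BPSK error probability $P_e(g)=\frac12\erfc(\sqrt{\Gamma_g})$. Put $\omega_g=\eta P_e(g)$ and $u=e^{-\Gamma/\overline\gamma}$.

\begin{theorem} \label{theo:parity}
Consider full XOR with $2\leq r<n$ and common buffer size $L$. Fix $\tau<\Lambda<\eta/2$ and $\xi_o\geq\Lambda$, and fix $\Gamma$ so large that $\omega_2<\min\{\tau,\Lambda-\tau\}$. Let
\[
1-\beta=u^{r+1/2},\qquad\lambda=(1-\beta)\Lambda,\qquad0<p_i\leq(1-\beta)^2 .
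\]
For all sufficiently small $\overline\gamma$, the following holds. If $\bv\in\{0,\dotsc,L\}^n$, $b_1\geq1$ and $r\max_ib_i<|\bv|$, then the unique optimal action in channel state $(3,1,\dotsc,1)$ is
\begin{equation}
\act^*=\begin{cases}\ev_1&|\bv|\equiv1\pmod r\\ \Zero&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:parity}. \hfill\IEEEQED

For example, take $n=3$, $r=2$ and $b_2=b_3=L$. As $b_1$ runs through $1,\dotsc,L$, the optimal $a_1^*$ is $1,0,1,0,\dotsc$. In this regime it pays to wait for two good channels but not for three, so the symbols leave in pairs. An odd backlog leaves one symbol without a partner, and a very good channel is the cheapest occasion to send it. With an even backlog, the same transmission would break up a pair.

\section{Conclusion}

Under \eqref{eq:overflow} and \eqref{eq:tradeoff}, the threshold structure of the NC-TWRC extends, for all FSMC downlinks, exactly to the coding schemes that couple flows in disjoint pairs. Once a flow is coupled to two others, its optimal decision can follow any pattern on a finite window. A structural theorem for such a relay under these conditions must therefore restrict the channels or the buffer sizes, and Theorem~\ref{theo:parity} shows that i.i.d.\ Rayleigh fading alone is not a sufficient restriction. The results concern exact optimality. They give no lower bound on the long-run loss of a good threshold policy, and we have not classified the schemes that admit thresholds for all i.i.d.\ channels.

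\appendices

\section{}
\label{app:pairs}

Write $c$ as a multilinear polynomial. Two flows interact exactly when some monomial contains both of their variables. So $c$ is a sum over disjoint blocks of at most two flows. By A1 and A3, the MDP splits into one MDP per block, and its set of optimal actions is the product of theirs. It suffices to treat $n=2$, since a single flow can be paired with an auxiliary flow that does not interact with it.

If $b_i=L_i+1$, changing $a_i$ from $0$ to $1$ leaves the next state unchanged, saves $\xi_o$ and costs at most $\kappa+\eta/2$. By \eqref{eq:overflow}, actions that cause overflow are strictly dominated, and we delete them. DP becomes
\[
V^{(t)}(\bv,\gv)=\min_{\act}\big\{c_\gv(\act)+J^{(t)}(\bv-\act,\gv)\big\},\qquad
J^{(t)}(\y,\gv)=\lambda|\y|+\beta\,\E\big[V^{(t-1)}(\y+\fv,\gv')\,\big|\,\gv\big].
\]
Here $c_\gv(\act)=c(\act)+\eta\sum_ia_iP_e(g_i)$ is set to $+\infty$ outside $\{0,1\}^2$, and $J^{(t)}$ is set to $+\infty$ outside $[0,L_1]\times[0,L_2]$.

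Suppose that $c$ is submodular. Then every $c_\gv$ is $\LN$-convex. The inequality in Lemma~\ref{lemma:known}(a) is preserved by translations, positive combinations, linear terms, restriction to a box and limits. By Lemma~\ref{lemma:known}(b) and induction, every $V^{(t)}$ and $J^{(t)}$ is $\LN$-convex in the queue variables, and so is $J=\lim_tJ^{(t)}$. If $c$ is not submodular, it is supermodular, and the same argument applies after the second coordinate is reversed.

Let $\act$ and $\act'$ be the chosen actions at $(\bv,\gv)$ and $(\bv+\ev_i,\gv)$, and suppose that $a_i=1$ and $a_i'=0$. The points $\bv-\act$ and $\bv+\ev_i-\act'$ differ by $2$ in coordinate $i$ and by at most $1$ in the other. In either orientation, their two rounded midpoints are $\bv-\act'$ and $\bv+\ev_i-\act$. Lemma~\ref{lemma:known}(a), applied to $J$, shows that the exchanged actions are feasible and that
\[
Q^*(\bv,\gv,\act)+Q^*(\bv+\ev_i,\gv,\act')\geq Q^*(\bv,\gv,\act')+Q^*(\bv+\ev_i,\gv,\act).
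\]
Both actions are therefore optimal in both states. Lexicographic minimality gives $\act=\act'$, a contradiction. \hfill\IEEEQED

\section{}
\label{app:dense}

Let $\Rc$ be the set of functions $G+\ell$, where $G$ is the value of a program and $\ell$ is affine. Let $\Kc$ be the closure of $\bigcup_{\gamma>0}\gamma\Rc$ under pointwise convergence on $\Z^k$. We must show that $\Kc$ contains every function. In this appendix all vectors have $k$ components, $\pv=(p_1,\dotsc,p_k)$, and $\fv^{[t]}$ is the sum of $t$ independent arrival vectors.

\begin{lemma} \label{lemma:closure}
$\Kc$ contains $\Phi$ and is closed under positive scaling, translation and addition of affine functions. If $F\in\Kc$, then $\Kc$ also contains
\begin{enumerate}[(a)]
\item $\Nc\Sc_{\dv,\theta}F$ for $\dv\in\Dc$, and every finite convex combination of the functions $\Nc\Sc_{\ev_1,\theta}F$, $\theta\in\R$;
\item $\Nc^{2k^2r}(\nu*F)$, for every integer $r\geq1$ and probability distribution $\nu$ on $\{-r,\dotsc,r\}^k$;
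\item $F+q$, for every quadratic polynomial $q\in\Kc$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
One forced shift has the value $\Phi$ plus an affine function, so $\Phi\in\Rc$. For linear $\ell$,
\begin{equation} \label{eq:equivariance}
\Sc_{\dv,\theta+\ell(\dv)}(F+\ell)=\Sc_{\dv,\theta}F+\ell,
\end{equation}
while $\Nc$ and the shifts change $\ell$ only by constants. Thus an affine term added to the terminal function $\Phi$ can be carried to the root by adjusting the prices. The adjustment is the same at all nodes of a given depth, so Definition~\ref{def:program} is respected. A translate of $\Phi$ differs from $\Phi$ by an affine function, and all our operators commute with translations. Hence $\Rc$ is translation invariant.

The operations in (a) and (b) are continuous under pointwise convergence. They commute with positive scaling when the prices are scaled too. So it suffices to prove (a) and (b) for $F\in\Rc$. For (a), put one new level in front of copies of a program for $F$, and use \eqref{eq:equivariance}.

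For (b), note that $\Dc_1$ is a basis of $\Z^k$. Each $\vv\in\{-r,\dotsc,r\}^k$ equals $\sum_{\dv\in\Dc_1}n_\dv\dv$ with $|n_\dv|\leq kr$. Put $2kr$ levels of each direction in $\Dc_1$ in front of copies of the program. At the root, draw $\vv$ from $\nu$. In the levels of direction $\dv$, force $kr+n_\dv$ shifts by $\dv$ and otherwise shift by $\Zero$. Up to an affine term, the value is a translate of $\Nc^{2k^2r}(\nu*F)$.

For (c), let $F_1\in\Rc$ come from a program of length $s$. We claim that
\begin{equation} \label{eq:mix}
\alpha F_1+(1-\alpha)\Nc^sF_2\in\Rc,\qquad\forall F_2\in\Rc,\ 0<\alpha<1 .
\end{equation}
Choose one forced shift for each level of the first program, and let $\wv$ be their sum. Take a second program for $F_2(\cdot+\wv)$ and concatenate the two lists of directions. With probability $\alpha$, run the first program and then use fixed forced shifts. These shifts and the accompanying arrivals change $\Phi$ by an affine function, for which we adjust the prices of the first program. With probability $1-\alpha$, use the $s$ chosen shifts and then run the second program. At each depth only one of the two branches has optional moves, so this is a program. This proves \eqref{eq:mix}.

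Given a finite set $B$, first approximate $F$ on $B$ by $\gamma_1F_1$ with $F_1\in\Rc$. This fixes $s$. Then approximate $q$ on $B+\{0,\dotsc,s\}^k$ by $\gamma_2F_2$ with $F_2\in\Rc$. By \eqref{eq:mix}, $\gamma_1F_1+\gamma_2\Nc^sF_2$ lies in $(\gamma_1+\gamma_2)\Rc$, and it approximates $F+\Nc^sq$ on $B$. Since $\Nc^sq-q$ is affine, (c) follows.
\end{IEEEproof}

The next lemma turns an approximation on a large scale into membership in $\Kc$. It is what removes the arrival noise.

\begin{lemma} \label{lemma:scale}
Let $\rho>0$, and let $F_T\in\Kc$ satisfy
\[
\max_{\|\x\|_\infty\leq\rho T}\big|T^{-2}F_T(\x)-H(\x/T)\big|\to0\qquad(T\to\infty).
\]
If $H$ is a quadratic form, then $H\in\Kc$. If $H(\uv)=-|u_1|$, then $-x_1^2\in\Kc$.
\end{lemma}
\begin{IEEEproof}
Let $\rho'=\rho/(8k^2)$. Take a smooth probability density $\chi_0$ supported in $[-\rho',\rho']$ with $\chi_0(0)>0$, and put $\chi(\uv)=\prod_i\chi_0(u_i)$. Let $\nu_T$ be the distribution on $\Z^k$ proportional to $\chi(\vv/T)$. Let $s=2k^2\lfloor\rho'T\rfloor\leq\rho T/4$ and
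\[
\widetilde F_T(\x)=\E\,F_T\big(\x+\fv^{[s]}-\lfloor s\pv\rfloor\big).
\]
By Lemma~\ref{lemma:closure}(b), $\nu_T*\widetilde F_T\in\Kc$. The random displacement has sup norm at most $s$ and expected norm $O(\sqrt T)$. Since $H$ is Lipschitz on bounded sets, $T^{-2}\widetilde F_T(\x)-H(\x/T)\to0$ uniformly on $\|\x\|_\infty\leq\rho T/2$.

Let $\Delta_i$ be the forward difference in coordinate $i$. The function $\Delta_i\Delta_j\nu_T$ is supported on $\|\vv\|_\infty\leq\rho'T+2$, where it equals $T^{-k-2}(\partial_i\partial_j\chi(\vv/T)+o(1))$ uniformly. For each fixed $\x$, convergence of Riemann sums gives
\[
\Delta_i\Delta_j(\nu_T*\widetilde F_T)(\x)=\sum_\vv\Delta_i\Delta_j\nu_T(\vv)\,\widetilde F_T(\x-\vv)\ \longrightarrow\ A_{ij}=\int\partial_i\partial_j\chi(\uv)\,H(-\uv)\,d\uv .
\]
Subtract from $\nu_T*\widetilde F_T$ the affine function that agrees with it at $\Zero,\ev_1,\dotsc,\ev_k$. Each value of the remainder is a fixed finite linear combination of second differences. So the remainder converges pointwise to $\frac12\x^\top A\x$ plus an affine function, and $\frac12\x^\top A\x\in\Kc$. Integration by parts shows that this form is $H$ in the first case and $-\chi_0(0)x_1^2$ in the second.
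\end{IEEEproof}

\begin{lemma} \label{lemma:eliminate}
Let $\dv\in\Dc$.
\begin{enumerate}[(a)]
\item If $q\in\Kc$ is a quadratic form, possibly indefinite, and $q(\dv)>0$, then $q_\dv(\x)=\min_{t\in\R}q(\x-t\dv)$ belongs to $\Kc$.
\item Let $l,l'$ be linear forms with $l'(\dv)\neq0$, and define
\[
[l,l';\dv]=l-\frac{l(\dv)}{l'(\dv)}\,l' .
\]
If $(l')^2\in\Kc$ and $\varsigma l^2\in\Kc$ for a sign $\varsigma\in\{\pm1\}$, then $\varsigma[l,l';\dv]^2\in\Kc$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Write $q=q_\dv+q(\dv)l^2$, where $l$ is linear, $l(\dv)=1$, and $q_\dv$ is invariant along $\dv$. Let $\vv_T$ be a lattice point nearest to $T\dv/2-T\pv$. The function $F_T=((\Nc\Sc_{\dv,0})^Tq)(\cdot+\vv_T)$ lies in $\Kc$ and satisfies
\[
F_T(\x)=\E\,q_\dv(\x+\vv_T+\fv^{[T]})+q(\dv)\min\E\big(l(\x+\vv_T+\fv^{[T]})-t\big)^2 .
\]
The minimum is over causal rules for the $T$ optional moves, and $t\in\{0,\dotsc,T\}$ is the number of moves taken. Choose $\rho$ so that $|l|\leq1/4$ on $[-\rho,\rho]^k$, and let $\|\x\|_\infty\leq\rho T$. The first term is $q_\dv(\x)+O(T)$. The second is nonnegative, and it is $O(T)$ because we may fix $t$ in advance as an integer nearest to $T/2+l(\x)$. Lemma~\ref{lemma:scale} applies with $H=q_\dv$.

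(b) Let $t=l(\dv)/l'(\dv)$ and $M>t^2$. By Lemma~\ref{lemma:closure}(c), $q=\varsigma l^2+M(l')^2\in\Kc$, and $q(\dv)>0$. On a line in direction $\dv$, the form $l''=[l,l';\dv]$ is constant and $l'$ takes all real values. Hence
\[
q_\dv=\min_{w\in\R}\{\varsigma(l''+tw)^2+Mw^2\}=\frac{M}{M+\varsigma t^2}\,\varsigma(l'')^2 ,
\]
and (a) gives the claim.
\end{IEEEproof}

We now prove Proposition~\ref{prop:dense} in four steps. Put $X_1=x_1$ and $X_j=-\sigma_jx_j$ for $j\geq2$, so that $X_1(\dv_j)=1$ and $X_j(\dv_j)=-1$.

\subsubsection*{Step 1 (large coefficients)}
Eliminating the other coordinates from $\Phi$ by Lemma~\ref{lemma:eliminate}(a) gives $X_i^2\in\Kc$ for each $i$. By Lemma~\ref{lemma:eliminate}(b), $\Kc$ contains the squares of
\begin{align*}
[X_1,X_3;\dv_3]&=X_1+X_3,\\
[X_1+X_3,X_2;\dv_2]&=X_1+X_2+X_3,\\
[X_1+X_2+X_3,X_1;\ev_1]&=X_2+X_3 .
\end{align*}
Furthermore,
\begin{align*}
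[X_1+MX_2,\ X_2+X_3;\ \dv_3]&=X_1+(M+1)X_2+X_3,\\
[X_1+(M+1)X_2+X_3,\ X_3;\ \ev_3]&=X_1+(M+1)X_2 .
\end{align*}
By induction, $(X_1+MX_2)^2\in\Kc$ for every integer $M\geq0$. This is a form of von Staudt's construction of addition in the projective plane. It is the only step that needs a third flow.

\subsubsection*{Step 2 (concavity from rounding)}
Let $M=2T^2$, $\sigma=-\sigma_2$ and $\rho=\frac12\min\{p_2,1-p_2\}$. By Step 1, $\Kc$ contains
\[
R_T(\x)=\Big((\Nc\Sc_{\ev_2,0})^T(X_1+MX_2)^2\Big)\big(\x+(M/2-\lfloor Tp_1\rfloor)\ev_1\big)=\min\E\,(M/2+Z+\sigma MY)^2 .
\]
Here $Z=x_1+f_1^{[T]}-\lfloor Tp_1\rfloor$ is uncontrolled, the integer $Y$ is the final second coordinate, and the minimum is over causal rules. Let $\|\x\|_\infty\leq\rho T$ and $T\geq2$. Then $|Z|\leq2T\leq M/2$. Because $Y$ is an integer,
\[
R_T(\x)\geq\E\,(M/2-|Z|)^2\geq M^2/4-M|x_1|-O(M\sqrt T).
\]

For the upper bound, set the target $y^*=0$ if $x_1\leq0$, and $y^*=-\sigma$ otherwise. Take the optional move exactly when the second coordinate exceeds $y^*$ after the arrivals. Above the target, the coordinate falls by one in each epoch without an arrival. Below the target, it rises by one with each arrival. At the target, it stays. The initial distance is at most $\rho T+1$, so $\Pr(Y\neq y^*)$ is exponentially small in $T$ by Hoeffding's inequality. The terminal cost is always $O(M^2T^2)$, so this event contributes $o(1)$. When $Y=y^*$, the cost is $(M/2+Z)^2$ if $x_1\leq0$ and $(M/2-Z)^2$ otherwise. Hence $R_T(\x)\leq M^2/4-M|x_1|+O(M)$.

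It follows that $(T/M)(R_T(\x)-M^2/4)=-T|x_1|+O(T^{3/2})$. Lemma~\ref{lemma:scale} gives $-X_1^2\in\Kc$.

\subsubsection*{Step 3 (all quadratics)}
We can now use Lemma~\ref{lemma:eliminate}(b) with both signs. For distinct $i,j\geq2$, it shows in turn that $\Kc$ contains both signs of the squares of
\[
[X_1,X_j;\dv_j]=X_1+X_j,\quad[X_1+X_j,X_1;\ev_1]=X_j,\quad[X_1+X_i,X_1+X_j;\ev_1]=X_i-X_j .
\]
These squares and $X_1^2$ span the quadratic forms. By Lemma~\ref{lemma:closure}(c), $\Kc$ contains every polynomial of degree at most two.

\subsubsection*{Step 4 (all functions)}
Let $F$ be given on a finite box $B$. There is a function $G$ on $B'=B+\{0,1\}^k$ with $\Nc G=F$ on $B$. Indeed, $\Nc$ is the product of the maps $G\mapsto(1-p_i)G+p_iG(\cdot+\ev_i)$, and a preimage under each is found recursively along coordinate $i$.

Choose an integer $M$ so large that $l(\x)=x_1+Mx_2+\dots+M^{k-1}x_k$ is injective on $B'$. Then $G=\psi\circ l$ on $B'$ for some $\psi\colon\Z\to\R$. For large $A$, the function $At^2-\psi(t)$ has positive second differences on an integer interval containing $l(B')$. On that interval,
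\[
\psi(t)=At^2+A_1t+A_0-\sum_rw_r[t-r]^+,
\]
where $[t]^+=\max\{t,0\}$ and the sum is finite with weights $w_r>0$. For $q=l^2/2$, we have $\Sc_{\ev_1,r-1/2}\,q=q-[l-r]^+$. Lemma~\ref{lemma:closure}(a) and scaling give $\Nc\sum_rw_r(q-[l-r]^+)\in\Kc$. By Step 3 and Lemma~\ref{lemma:closure}(c), we may add the quadratic polynomial $\Nc(Al^2+A_1l+A_0-\sum_rw_rq)$. The sum lies in $\Kc$ and equals $\Nc G=F$ on $B$. \hfill\IEEEQED

\section{}
\label{app:realize}

By Proposition~\ref{prop:dense}, there are $\gamma>0$ and a program of length $T$ such that $\gamma G_{\rm root}$ plus an affine function is within $\delta/2$ of $F$ on $\{-1,\dotsc,m\}^k$. Put $\delta'=\delta/(2\gamma)$, $z=T+1$ and
\[
B_t=\{z-1-t,\dotsc,z+m+t\}^n,\qquad0\leq t\leq T .
\]
We shall choose a large integer $N$, then a small $\zeta>0$, and finally a small $\epsilon_0>0$.

\subsubsection*{The channels}
In epochs $0,\dotsc,T$, the state of channel $1$ walks from the root of the tree to a leaf, and the state of every other channel is the epoch number. The joint state in epoch $0$ is $\gv^0$. After epoch $T$, each channel $i\leq k$ independently enters a \emph{drain phase} with probability $\epsilon_0$. This phase lasts $N$ epochs, and the reward in its $t$th epoch is
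\[
c(\ev_i)+2(1-p_i)\zeta\beta^{-t}(N-t).
\]
Given $N$, we choose $\zeta$ so that these rewards lie in $I$. A channel that does not enter a drain phase, or has finished it, moves to the absorbing idle state with reward $\pi^-$. These are independent finite Markov chains.

\subsubsection*{The terminal function}
If no channel drains, the shaped cost \eqref{eq:shaped} after epoch $T$ is zero. Suppose that only channel $i$ drains. Serving another flow is never useful, since its reward is negative and $c$ is nondecreasing. Discounted to epoch $T$, a departure from queue $i$ in the $t$th drain epoch earns $2(1-p_i)\zeta(N-t)$. These amounts are nonnegative and decreasing in $t$. So it is optimal to serve whenever possible, which maximizes every cumulative departure count.

Let $\zeta\psi_i(y)$ be the resulting expected cost when $y$ symbols remain after epoch $T$. One more symbol produces exactly one more departure, in the epoch $t_y$ of the $(y+1)$st non-arrival, provided that $t_y\leq N$. Therefore
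\[
\psi_i(y+1)-\psi_i(y)=-2(1-p_i)\,\E[N-t_y]^+=-2(1-p_i)N+2(1-p_i)\,\E\min\{t_y,N\}.
\]
Since $\E\,t_y=(y+1)/(1-p_i)$, the last term tends to $2(y+1)$ as $N\to\infty$. On any fixed finite range, $\psi_i(y)$ is thus $y^2$ plus an affine function, which depends on $N$, plus an error that tends to zero.

Each event ``only channel $i$ drains'' has probability $\epsilon_0+O(\epsilon_0^2)$. Two or more channels drain with probability $O(\epsilon_0^2)$, and $U$ is uniformly bounded. Hence we can fix $N$ and $\zeta$ so that, for all small $\epsilon_0$ and every channel state $\gv$ of epoch $T$,
\begin{equation} \label{eq:terminal}
\big|W(\y,\gv)-\epsilon_0\zeta\big(\Phi(\hat\y)+\ell_0(\hat\y)\big)\big|\leq\epsilon_0\zeta\delta',\qquad\forall\y\in B_T .
\end{equation}
The affine function $\ell_0$ does not depend on $\epsilon_0$.

\subsubsection*{Running the program}
After the decision in epoch $t$, use the coordinates
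\[
\x_t(\y)=\text{the first $k$ components of }\ \y-z\One+\sum_{s=1}^t\act^{\dv^{(s)}} .
\]
Then $\Phi(\hat\y)+\ell_0(\hat\y)=(\Phi+\ell_1)(\x_T(\y))+\text{const}$ for a linear function $\ell_1$.

At a node of depth $t\geq1$ with direction $\dv$, assign the rewards from Lemma~\ref{lemma:ties} that give the tie or forced shift required by its mode. If the mode is $\Sc_{\dv,\theta}$, also subtract
\[
\epsilon_0\zeta\beta^{T-t}\big(\theta+\ell_1(\dv)\big)
\]
from $\pi_1$ when $\dv\in\Dc_1$, and from $\pi_j$ when $\dv=\ev_j$ with $j\geq2$. This makes $\act^\dv+\dv$ more expensive than $\act^\dv$ by that amount. In the second case the amount depends only on $t$, by Definition~\ref{def:program}, and we subtract it at the forced nodes of that depth as well. Each reward then depends only on the state of its own channel, and it lies in $I$ for small $\epsilon_0$.

We claim that, for small $\epsilon_0$ and each node $v$ of depth $t$ with joint channel state $\gv_v$,
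\begin{equation} \label{eq:induction}
\big|W(\y,\gv_v)-\text{const}_v-\epsilon_0\zeta\beta^{T-t}(G_v+\ell_1)(\x_t(\y))\big|\leq\epsilon_0\zeta\beta^{T-t}\delta',\qquad\forall\y\in B_t .
\end{equation}
For $t=T$, this is \eqref{eq:terminal}. Assume it at depth $t\geq1$, and let $\y\in B_{t-1}$. All coordinates of $\y+\fv$ are positive, so every action is feasible and leads into $B_t$. On $B_t$, the continuation value at each node varies by $O(\epsilon_0)$, and the rewards were changed by $O(\epsilon_0)$. Actions outside the minimizing set of Lemma~\ref{lemma:ties} lose a fixed positive amount. For small $\epsilon_0$, the minimum in \eqref{eq:shaped} is therefore attained in that set. By \eqref{eq:equivariance}, minimizing over it applies the mode of the node, up to an additive constant. Averaging over arrivals and children gives \eqref{eq:tree}, with one more factor $\beta$. Minima and averages do not increase a uniform error, so \eqref{eq:induction} holds at depth $t-1$.

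At the root, $\x_0(z\One+\x)=\hat\x$. With $\epsilon=\epsilon_0\zeta\beta^T/\gamma$, the error in \eqref{eq:induction} is at most $\epsilon\delta/2$. Together with the choice of the program, this gives \eqref{eq:realize}, with a linear function $\ell$ that does not depend on $\epsilon$. \hfill\IEEEQED

\section{}
\label{app:parity}

Put $\alpha=1-\beta$. We have $\Pr(g_i\geq2)=u$ and $\Pr(g_i=3)=u^{r+1}$, and $u\to0$ as $\overline\gamma\to0$. Define
\[
\Psi(\bv)=\max\Big\{\max_ib_i,\ \big\lceil|\bv|/r\big\rceil\Big\},\qquad\phi(\bv)=\tau\Psi(\bv)+\omega_2|\bv| .
\]
The function $\phi$ is nondecreasing and subadditive, and $\phi(\bv)\leq(\tau+\omega_2)|\bv|\leq\Lambda|\bv|$. Let $\overline V(\bv)=\E_\gv V^*(\bv,\gv)$. We first show that
\begin{equation} \label{eq:limit}
\overline V(\bv)=\phi(\bv)+O(\sqrt u),\qquad\forall\bv\in\{0,\dotsc,L\}^n .
\end{equation}

\subsubsection*{Upper bound}
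List the symbols queue by queue and deal them cyclically into $\Psi(\bv)$ groups, as in McNaughton's rule \cite{McNaughton1959}. Each group has at most $r$ symbols, all from different queues. Broadcast the groups in turn, each as soon as all its channels are in states $2$ or $3$, and send nothing else. The transmission and error costs total at most $\phi(\bv)$. The expected duration is $O(u^{-r})$, so holding the initial symbols costs $O(\lambda u^{-r})=O(\sqrt u)$. Each later arrival adds at most $\Lambda+\xi_o$, and the expected discounted number of arrivals is at most $n\alpha$.

\subsubsection*{Lower bound}
Call $\gv$ ordinary if no channel is in state $3$ and at most $r$ are in state $2$. The other states have total probability at most $(n+2^n)u^{r+1}$. In an ordinary state, every $\act\neq\Zero$ satisfies
\[
c(\act)+\sum_ia_i\omega_{g_i}\geq\tau+\omega_2|\act|+(\eta/2-\omega_2)\,[\,|\act|-r\,]^+\geq\phi(\act),
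\]
because $\eta/2-\omega_2>\tau$. In any state, the left side is at least $0\geq\phi(\act)-n\Lambda$. For any occupancy $\bv$, let $\y=\bv-\act$ and let $\bar\y$ be $\y$ truncated at $L$. Then
\[
\sum_ih_i(y_i)+\beta\,\E\,\phi(\bar\y+\fv)\geq\alpha\Lambda|\bar\y|+\xi_o|\y-\bar\y|+\beta\phi(\bar\y)\geq\phi(\bar\y)+\phi(\y-\bar\y)\geq\phi(\y).
\]
Since $\phi(\act)+\phi(\y)\geq\phi(\bv)$, the channel-averaged DP operator maps $\phi$ to a function that is at least $\phi-n\Lambda(n+2^n)u^{r+1}$. Iterating this monotone operator gives $\overline V\geq\phi-O(u^{r+1}/\alpha)=\phi-O(\sqrt u)$. This proves \eqref{eq:limit}.

\subsubsection*{The optimal action}
An arrival occurs in a given epoch with probability at most $n\alpha^2$, and $\overline V=O(1/\alpha)$ everywhere. For $\gv=(3,1,\dotsc,1)$ and $\bv\in\{0,\dotsc,L\}^n$, \eqref{eq:limit} therefore gives
\[
Q^*(\bv,\gv,\act)\to c(\act)+\omega_3a_1+\frac\eta2\sum_{i\geq2}a_i+\phi(\bv-\act).
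\]
Removing a flow $i\geq2$ from $\act$ lowers this limit by at least $\eta/2-\tau-\omega_2>0$. So only $\Zero$ and $\ev_1$ can be optimal. If $b_1\geq1$ and $r\max_ib_i\leq|\bv|-1$, then $\Psi(\bv)=\lceil|\bv|/r\rceil$ and $\Psi(\bv-\ev_1)=\lceil(|\bv|-1)/r\rceil$. Hence
\[
Q^*(\bv,\gv,\ev_1)-Q^*(\bv,\gv,\Zero)\to
\begin{cases}
\omega_3-\omega_2<0&|\bv|\equiv1\pmod r\\
\tau+\omega_3-\omega_2>0&\text{otherwise.}
\end{cases}
\]
There are finitely many occupancies and actions, so all these strict comparisons hold for small $\overline\gamma$. \hfill\IEEEQED

\end{document}
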